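# The Exact Integrality Gap of Delay Budgeting under Pin-to-Pin Timing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delay budgeting distributes the slack of a design among its components so that the total added delay is maximum. Bozorgzadeh, Ghiasi, Takahashi and Sarrafzadeh proved that, for integer data and one required time $T$, integer budgets achieve the optimum of the linear program (LP). We determine how far this extends when paths from input $i$ to output $j$ have their own limit $T+S_{ij}$. For every integer matrix $S$, the supremum over all designs of the ratio between the LP optimum and the integer optimum is exactly $N(S)$, the number of lattice points in the tropical polytope of $S$. A polynomial time rounding guarantees this ratio. For every fixed $S$ with $N(S)\ge 2$ the integer problem is NP-hard, and under the Unique Games Conjecture every smaller constant ratio is NP-hard as well. For example, relaxing one input-output pair by $\Delta$ cycles raises the worst-case gap from 1 to $\Delta+1$.

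## 1 Introduction

A component that is not timing critical can be replaced by a slower and smaller one. The extra delay granted to it is its delay budget. Latencies of library cores are counted in clock cycles, so budgets have to be integers. Bozorgzadeh et al. [1] showed that this requirement is free on a directed acyclic graph (DAG): an optimal LP solution can be turned into an integer solution of the same value, even with node weights and bounds on the budgets. They also remark that inputs may have different arrival times and outputs different required times.

A specification can be more detailed than that. A multicycle exception, or the latency table of a core, attaches a limit to a *pair* of pins. Table 1 lists all paths of a small design in which $T=6$ and the pair $(s_2,o_2)$ is allowed one more cycle. Nodes $s_1,o_1,W$ have delay 2, the others have delay 1, and only $A,B,C$ accept budget. The LP gives $1/2$ to each of the three, whereas an integer solution has total at most 1.

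| Path | Delay | Limit | Constraint |
|---|---|---|---|
| $s_1\,B\,o_1$ | 5 | 6 | $b_B\le1$ |
| $s_2\,A\,B\,o_1$ | 5 | 6 | $b_A+b_B\le1$ |
| $s_1\,B\,C\,o_2$ | 5 | 6 | $b_B+b_C\le1$ |
| $s_2\,A\,W\,C\,o_2$ | 6 | 7 | $b_A+b_C\le1$ |
| $s_2\,A\,B\,C\,o_2$ | 5 | 7 | $b_A+b_B+b_C\le2$ |

Table 1: A Design with One Relaxed Pair.

In this paper we find the worst loss of this kind for every specification. The closest earlier work is as follows:

- **Integer budgeting.** The zero-slack heuristic [2] was followed by the exact algorithm of [1], a minimum cost flow solution [3], and an extension to convex power-delay curves [4]. These exact methods describe timing by scalar arrival times, which do not record where a path started.
- **Discrete libraries.** Approximation algorithms and hardness results are known for the time-cost tradeoff problem [5, 6, 7], where each node has an arbitrary list of implementations. In our problem every integer budget is available and the gain is linear, as in [1].
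- **Multicommodity flows.** Hirai and Koichi [8] express the dual of a directed multiflow problem as a location problem on a tight span or a tropical polytope [9]. The dimension of such a space decides whether optimal flows have bounded denominators. We borrow their idea of moving node potentials into this space.
- **Hardness from LP gaps.** Kumar et al. [10] convert LP gaps of packing problems into Unique Games hardness. Their reduction does not apply directly, because the constraints it produces need not be the path constraints of a DAG.

We prove that the worst-case gap is a lattice point count $N(S)$. Under the Unique Games Conjecture (UGC) [11] and P $\ne$ NP, it is also the best constant ratio of any polynomial time algorithm. A proof of the UGC has been announced [12]; we keep it as an explicit hypothesis where it is used. Both lower bounds hold for the unweighted objective of [1], without bounds on the budgets. We know of no earlier gap or hardness result for integer budgeting with pairwise limits.

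Section 2 formulates the problem. Section 3 gives the rounding, and Section 4 gives the matching examples. Section 5 extends the lower bound to arbitrary algorithms and to designs of a given size. Section 6 evaluates the bound for some common specifications, and Section 7 concludes.

## 2 LP Formulation with Pin-to-Pin Constraints

Fix an integer $p\times q$ matrix $S$. An *instance* is a DAG $G=(V,E)$ with integer delays $d_v\ge1$, rational weights $w_v\ge0$, upper bounds $U_v\in\mathbb Z_{\ge0}\cup\{\infty\}$, and an integer $T$. Each primary input (PI) has a class in $\{1,\dots,p\}$, and each primary output (PO) has a class in $\{1,\dots,q\}$. A budget $b$ is *feasible* if $0\le b_v\le U_v$ for all $v$, and

$$\sum_{v\in P}(d_v+b_v)\le T+S_{ij}\tag{1}$$

for every path $P$ from a PI of class $i$ to a PO of class $j$. We assume that $b=0$ is feasible.

The maxima of $\sum_v w_vb_v$ over real and integer feasible budgets are denoted by $\mathrm{LP}(G)$ and $\mathrm{IP}(G)$. An instance is *plain* if all $w_v=1$ and all $U_v=\infty$. Inequalities, maxima, rounding and addition of a scalar act on vectors coordinatewise.

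**Tropical polytope:** Let $X$ be the set of vectors $x\in\mathbb R^p$ of the form
$$x_i=\min_j\,(S_{ij}-z_j),\qquad z\in\mathbb R^q .$$
Modulo addition of scalars, $X$ is the tropical polytope spanned by the columns of $S$ [9]. For any $x\in\mathbb R^p$, put
$$x^*_j=\min_i\,(S_{ij}-x_i),\qquad \bar x_i=\min_j\,(S_{ij}-x^*_j).$$

**Profiles and $N(S)$:** A *profile* is an integer vector $y\in X$ with $y_1=0$. We write $Y$ for the set of profiles and $N=N(S)=|Y|$.

The set $Y$ is finite, since $y_i$ lies between the least and greatest of the numbers $S_{ij}-S_{1j}$. Every column of $S$ belongs to $X$. It follows that $N=1$ exactly when the columns differ by scalars. This is the case of separate arrival and required times mentioned in [1].

**Lemma 1** *(a) The map $x\mapsto\bar x$ is monotone and commutes with addition of scalars. Moreover $\bar x\in X$, $\bar x\ge x$ and $(\bar x)^*=x^*$.*

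*(b) If $x\in X$, then $\bar x=x$.*

*(c) If $g:\mathbb R\to\mathbb R$ is nondecreasing and $g(a+1)=g(a)+1$ for all $a$, then $g$, applied coordinatewise, maps $X$ into $X$.*

**Proof:** (a) The map is a composition of two order-reversing maps, each of which negates an added scalar. Its values lie in $X$ by definition. From $x_i+x_j^*\le S_{ij}$ we get $\bar x\ge x$, hence $(\bar x)^*\le x^*$. The reverse inequality follows from $\bar x_i+x_j^*\le S_{ij}$.

(b) If $x$ is obtained from $z$, then $x^*\ge z$, so $\bar x\le x$.

(c) Since $S$ is integer, $g(x_i)=\min_j(S_{ij}+g(-z_j))$. ∎

**Start vectors:** We give each node a vector $x_v\in\mathbb R^p$, holding one start time per input class, and require

$$x_v\ge x_u+d_u+b_u\quad\text{for each edge }u\to v,\tag{2}$$
$$x_{v,i}\ge0\quad\text{for each PI } v\text{ of class }i,\tag{3}$$
$$x_{v,i}+d_v+b_v\le T+S_{ij}\quad\text{for each PO }v\text{ of class }j\text{ and each }i.\tag{4}$$

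**Lemma 2** *A budget $0\le b\le U$ is feasible if and only if (2)–(4) have a solution. In that case there is a solution with all $x_v\in X$, computable in polynomial time for rational $b$.*

**Proof:** Adding the $i$th coordinates of the constraints along a path gives (1).

Conversely, give each PI the value 0 in the coordinate of its class and a sufficiently negative value in the other coordinates. In topological order, give every other node the least vector satisfying (2). Then (4) follows from (1).

Now replace each $x_v$ by $\bar x_v$. Lemma 1(a) shows that (2) and (3) are preserved. So is (4), which says that $x^*_{v,j}\ge d_v+b_v-T$. ∎

In particular, an optimal real budget can be found by an LP of polynomial size.

## 3 Integer Solution from LP Solution

Fix a feasible $b$ and start vectors $x_v\in X$. Let $f_v=b_v-\lfloor b_v\rfloor$.

**Rounding map:** A *rounding map* is a monotone map $R:\mathbb R^p\to\mathbb Z^p$ with $R(x+1)=R(x)+1$ and $\lfloor x\rfloor\le R(x)\le\lceil x\rceil$. It defines the integer budget
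$$b'_v=\min_i\,\bigl(R(x_v+b_v)-R(x_v)\bigr)_i .$$

**Lemma 3** *The budget $b'$ is feasible and $\lfloor b\rfloor\le b'\le\lceil b\rceil$. If $R(x_v+f_v)\ge R(x_v)+1$, then $b'_v=\lfloor b_v\rfloor+1$.*

**Proof:** The bounds and the last claim hold because $R$ is monotone and commutes with addition of integers. Also,
$$R(x_v)+d_v+b'_v\le R(x_v+d_v+b_v).$$
Hence the vectors $R(x_v)$ satisfy (2) for $b'$, by monotonicity. They satisfy (3) because $R(x)\ge\lfloor x\rfloor$, and (4) because $R(x)\le\lceil x\rceil$. ∎

A node is rounded up only if all $p$ coordinates advance together. We use a separate family of maps for each profile. For $y\in Y$ and $\theta\in[0,1)$, let
$$\psi_y(x)=\min_i(x_i-y_i),\qquad R_{y,\theta}(x)=\max\bigl\{\lfloor x\rfloor,\ y+\lfloor\psi_y(x)+\theta\rfloor\bigr\}.$$
This is a rounding map, since $y_i+\lfloor\psi_y(x)+\theta\rfloor\le\lfloor x_i+\theta\rfloor\le\lceil x_i\rceil$.

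**Lemma 4** *Let $x\in X$ and $0<f<1$, and let $\theta$ be uniform in $[0,1)$. Then*
$$\sum_{y\in Y}\Pr\bigl[R_{y,\theta}(x+f)\ge R_{y,\theta}(x)+1\bigr]\ge f .$$
*The sum can be restricted to at most $p+1$ profiles, computable from $x$ and $f$.*

**Proof:** Cut $[0,f]$ at the points $\sigma$ where some coordinate of $x+\sigma$ is an integer. There are at most $p+1$ pieces. Consider one piece $[\sigma_0,\sigma_1]$.

On $[\sigma_0,\sigma_1)$ the vector $\lfloor x+\sigma\rfloor$ is constant. By Lemma 1(c), it equals $y+k$ for some $y\in Y$ and $k\in\mathbb Z$. Assign the piece to $y$. With $\psi=\psi_y(x)$, we have
$$k\le\psi+\sigma_0<\psi+\sigma_1\le k+1 .$$

For $\sigma\in(\sigma_0,\sigma_1]$, take $\theta=k+1-\psi-\sigma$, which lies in $[0,1)$. Then
$$R_{y,\theta}(x+\sigma_0)=y+k,\qquad R_{y,\theta}(x+\sigma)\ge y+k+1 .$$
By monotonicity, the event in the lemma occurs for $(y,\theta)$.

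Finally, $\theta\equiv-\psi_y(x)-\sigma\pmod1$. For fixed $y$, distinct $\sigma\in(0,f]$ therefore give distinct $\theta$. The probability for $y$ is thus at least the total length of the pieces assigned to $y$. ∎

**Theorem 1** *From any rational feasible budget $b$, one can compute in polynomial time a feasible integer budget of value at least*
$$\sum_v w_v\lfloor b_v\rfloor+\frac1{N(S)}\sum_v w_vf_v .$$
*This holds even when $S$ is part of the input. In particular, $\mathrm{LP}(G)\le N(S)\,\mathrm{IP}(G)$.*

**Proof:** Apply Lemma 4 at each node with $f_v>0$, multiply by $w_v$, and add. At most $\min\{N,(p+1)|V|\}$ profiles occur. By Lemma 3, one of them attains the stated value for some $\theta$. For each profile, $b'$ is a step function of $\theta$ with at most $2|V|$ jumps, so all candidates can be tried. ∎

## 4 Lower Bound on the Integrality Gap

The rounding serves only one profile out of $N$. We now build designs in which nothing better is possible.

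**Pattern:** A *pattern* is a DAG $H$ with a profile $y(v)$ at each node. For two nodes, let
$$\delta(u,v)=\max_i\,(y_i(u)-y_i(v)).$$
This function satisfies the triangle inequality.

**Straight path:** The *excess* of a path $P=v_1\dots v_k$ of $H$ is the nonnegative integer
$$e(P)=\sum_{a<k}\delta(v_a,v_{a+1})-\delta(v_1,v_k).$$
The path is *straight* if $e(P)=0$. Single nodes and single edges are straight. A set of nodes is *admissible* if it meets every straight path at most once. Let $\alpha(H)$ be the largest size of an admissible set.

**Lemma 5** *(a) A path is straight if and only if one coordinate attains the maximum in $\delta$ on all its edges.*

*(b) A straight path never returns to a profile that it has left.*

*(c) The nodes of any path $P$ can be partitioned into at most $1+e(P)$ straight paths.*

**Proof:** (a) For each $i$, telescoping gives $y_i(v_1)-y_i(v_k)\le\sum_a\delta(v_a,v_{a+1})$. Equality holds exactly when $i$ attains every maximum.

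(b) For the coordinate $i$ in (a), every difference $y_l-y_i$ is nondecreasing along the path. These differences determine the profile.

(c) If $P$ is not straight, let $v_1\dots v_a$ be its longest straight prefix. The triangle inequality gives
$$e(P)\ge e(v_1\dots v_{a+1})+e(v_{a+1}\dots v_k)\ge1+e(v_{a+1}\dots v_k).$$
Remove the prefix and use induction. ∎

The next construction pads connections according to a topological numbering, as in [6].

**Lemma 6** *From a pattern $H$, one can construct in polynomial time an instance $G(H)$ in which the nodes of $H$ have weight 1 and all other nodes have weight 0. A nonnegative budget supported on $H$ is feasible if and only if its total on every straight path is at most 1. Hence $\mathrm{IP}(G(H))=\alpha(H)$.*

**Proof:** Let $H$ have $n$ nodes. Add one PI $s_i$ for each class $i$ and one PO $o_j$ for each class $j$. Number the PIs 0, the nodes of $H$ by $1,\dots,n$ in topological order, and the POs $n+1$. All these nodes have delay 1. Introduce the following *links*:

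- $s_i\to v$ of length $y_i(v)$, for all $i$ and all $v\in H$;
- $v\to o_j$ of length $y(v)^*_j$, for all $j$ and all $v\in H$;
- $u\to v$ of length $-\delta(u,v)$, for each edge of $H$.

Let $C$ be 2 plus the largest absolute length. A link of length $\ell$ from number $a$ to number $a'$ is realized by two edges through a new node of delay $\ell+C(a'-a)-1\ge1$. Set $T=C(n+1)+2$ and impose no upper bounds.

A path from $s_i$ to $o_j$ follows some path $P=v_1\dots v_k$ of $H$. It has $k+1$ link nodes and $k+2$ other nodes, so its delay is $C(n+1)+1$ plus the sum of its link lengths. Its slack is therefore
$$1+\sum_{a<k}\delta(v_a,v_{a+1})+\bigl(S_{ij}-y_i(v_1)-y(v_k)^*_j\bigr).\tag{5}$$

By Lemma 1(b), the minimum of the last bracket over $j$ is $y_i(v_k)-y_i(v_1)$. Its minimum over both $i$ and $j$ is then $-\delta(v_1,v_k)$. So feasibility means that every path $P$ of $H$ has total budget at most $1+e(P)$. By Lemma 5(c), the constraints for straight paths imply all the others. ∎

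**Lemma 7** *For every integer $M\ge1$ there is a plain instance $G_M(H)$ with*
$$\mathrm{LP}(G_M(H))\ge M\cdot\mathrm{LP}(G(H)),\qquad M\alpha(H)\le\mathrm{IP}(G_M(H))\le M\alpha(H)+B .$$
*Here $B$ does not depend on $M$. For fixed $S$, it is polynomial in $|H|$, and the construction takes time polynomial in $M$ and $|H|$.*

**Proof:** In $G(H)$, replace each node of $H$ by $M$ copies with the same delay and neighbors, and make all weights 1. Repeating a feasible budget on all copies proves both lower bounds.

Conversely, take a feasible integer budget of $G_M(H)$. Give each node of $H$ the largest budget among its copies. This is feasible in $G(H)$, since any path can be routed through those copies. The copies thus contribute at most $M\alpha(H)$. Every remaining node has budget at most $T+\max S_{ij}$. Let $B$ be the sum of these bounds. ∎

**Cyclic pattern $H_h$:** Its nodes are $1,\dots,Nh$, with an edge $a\to a'$ whenever $a<a'$. The profiles run through $Y$ in a fixed order, repeated $h$ times.

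**Lemma 8** *A straight path of $H_h$ has at most $h+N-1$ nodes.*

**Proof:** By Lemma 5(b), at most $N-1$ of its edges change the profile. Every other edge advances by at least $N$ positions, so there are at most $h-1$ of those. ∎

**Theorem 2** *For every integer matrix $S$, the supremum of $\mathrm{LP}(G)/\mathrm{IP}(G)$ over instances with positive optimum is $N(S)$. The supremum is the same over plain instances.*

**Proof:** Theorem 1 is the upper bound. Any two nodes of $H_h$ are joined by an edge, so $\alpha(H_h)=1$. By Lemmas 6 and 8, giving each node $1/(h+N-1)$ is feasible. The ratio for $G_M(H_h)$ is therefore at least
$$\frac{Nh}{h+N-1}\cdot\frac{M}{M+B}.$$
Let $M\to\infty$ and then $h\to\infty$. ∎

## 5 Extension of the Lower Bound

Theorem 2 leaves two questions. An algorithm that does not compare itself with the LP might have a better ratio. Also, the examples grow with $N$, so a design of moderate size might have a much smaller gap.

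### 5.1 Arbitrary Polynomial Time Algorithms

**Theorem 3** *For every fixed $S$ with $N(S)\ge2$, computing $\mathrm{IP}(G)$ is NP-hard on plain instances.*

**Proof:** Take distinct profiles $y,y'$ and an undirected graph $F$. Give the vertices of $F$ profile $y$. For each edge $\{u,v\}$ of $F$, add nodes $c,c'$ of profile $y'$ and the edges $u\to c'$, $c\to c'$, $c\to v$.

This pattern $H$ is acyclic, and its paths have at most two edges. A path with two edges has profiles $y',y,y'$, so it is not straight. Admissible sets are therefore the independent sets of $F$ with every edge subdivided twice. Each double subdivision raises the independence number by exactly one [13]. With $M=B+1$, Lemma 7 recovers $\alpha(H)$ from $\mathrm{IP}(G_M(H))$, and hence the independence number of $F$. ∎

**Unique game:** A unique game is a multigraph with a label set $\Lambda$ and a bijection of $\Lambda$ on each edge. A labeling of the vertices satisfies an edge if the bijection matches the labels of its ends. The *value* is the largest fraction of edges that can be satisfied. The UGC states that, for all $\eta,\zeta\in(0,1/2)$ and some fixed $\Lambda$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\zeta$.

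A timing path passes through a node even when that node has no budget, so a reduction cannot simply discard the ends of violated edges. We need entire neighborhoods to be satisfied. For this purpose we make the degree independent of $\eta$, using standard transformations.

**Lemma 9** *Assume the UGC. For every $\zeta>0$ there is $D\ge2$ such that, for every $\eta>0$, the above problem is NP-hard on bipartite games with equal left degrees and maximum degree at most $D$.*

**Proof:** Start with the gap between $1-\eta_0$ and $1/3$. Apply expander degree reduction [14, Section 4]. It adds only equality constraints and bounds the degree by an absolute constant. It does not increase the minimum violated fraction, and decreases it by at most an absolute constant factor.

Subdivide each edge, keeping its bijection on one half and putting the identity on the other. This halves the minimum violated fraction. Taking the new vertices as the left side gives left degree 2. The gap is now between $1-\eta_0$ and $1-\gamma$, for an absolute constant $\gamma>0$.

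By Rao's theorem [15], the $r$-fold parallel repetition of a unique game of value at most $1-\gamma$ has value at most $(1-\gamma/2)^{\Omega(\gamma r)}$, independently of $\Lambda$. Choose $r$, depending only on $\zeta$, to make this at most $\zeta$. The repeated game is unique, has equal left degrees, and has maximum degree bounded in terms of $r$. In the first case its value is at least $1-r\eta_0$. Take $\eta_0=\eta/r$. ∎

We also use the degree-$m$ influences $\mathrm{Inf}^{\le m}_\ell(f)$ of a function $f:\mathbb Z_Q^\Lambda\to[0,1]$ under the uniform measure [16, Section 2.2]. They are convex in $f$, lie in $[0,1]$, and sum to at most $m$. The following statement is a consequence of Theorem 3.1 of Dinur, Mossel and Regev [16].

**Lemma 10** ([16]) *Let $\mu>0$, and let $W$ be a symmetric stochastic matrix on $\mathbb Z_Q$ whose eigenvalues, except for a simple eigenvalue 1, have absolute value less than 1. There are $m$ and $\tau>0$, independent of $\Lambda$, with this property. If $f,g:\mathbb Z_Q^\Lambda\to[0,1]$ have means at least $\mu$ and $\langle f,W^{\otimes\Lambda}g\rangle=0$, then $\mathrm{Inf}^{\le m}_\ell(f)\ge\tau$ for some $\ell$.*

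The next lemma adapts the cyclic shift tests of Svensson [6] and of Guruswami and Lee [17]. Here the noise is bounded in every coordinate.

**Lemma 11** *Assume the UGC. For every integer $k\ge2$ and every $0<\varepsilon<1/(k+1)$, it is NP-hard to distinguish the following cases for a digraph $\Gamma$, with loops allowed:*

*(i) Some set $A$ of at least $(1-\varepsilon)|\Gamma|/k$ nodes has no walk of $1,\dots,k-1$ arcs from $A$ to $A$.*

*(ii) Every set of at least $\varepsilon|\Gamma|$ nodes contains both ends of an arc.*

**Proof:** Choose an integer $K\ge2$ with $(K-1)/(K+1)\ge1-\varepsilon/2$, and put $Q=k(K+1)$. Let $W$ add a uniform element of $\{-1,0,1\}$ modulo $Q$. This walk is symmetric, connected and aperiodic, so Lemma 10 with $\mu=\varepsilon/2$ gives $m$ and $\tau$. Choose $\zeta<\varepsilon\tau^2/(8m)$, then $D$ from Lemma 9, and finally $\eta$ with $2\eta D^{2k+1}\le\varepsilon/2$.

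Take a game from Lemma 9, with left side $L$. A labeling $\varphi$ satisfies the edge $e=(v,r)$ if $\varphi(v)=\pi_e(\varphi(r))$. The nodes of $\Gamma$ are $L\times\mathbb Z_Q^\Lambda$. There is an arc $(v,\omega)\to(v',\omega')$ if some edges $e=(v,r)$ and $e'=(v',r)$, possibly equal, satisfy
$$\omega'\circ\pi_{e'}-\omega\circ\pi_e\in\{K-1,K,K+1\}^\Lambda .$$

*Value at least $1-\eta$ implies (i).* Fix an optimal labeling $\varphi$. Call $v\in L$ *good* if every walk of at most $2k$ edges from $v$ uses only satisfied edges. There are at most $\eta D|L|$ violated edges, and each spoils at most $2D^{2k}$ vertices. So at least a $1-\varepsilon/2$ fraction of $L$ is good. Let
$$A=\{(v,\omega):\ v\text{ is good and }1\le\omega(\varphi(v))\le K-1\}.$$
Its density is at least $(1-\varepsilon/2)(K-1)/Q\ge(1-\varepsilon)/k$.

Along a walk of at most $k-1$ arcs from $A$, all underlying edges of the game are satisfied. Each arc therefore increases $\omega(\varphi(v))$ by $K-1$, $K$ or $K+1$. After $1,\dots,k-1$ arcs this coordinate lies in $[K,Q-2]$, so the walk is outside $A$.

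*Value at most $\zeta$ implies (ii).* Suppose a set $I$ of density at least $\varepsilon$ contains no arc. Let $F_v(\omega)$ indicate whether $(v,\omega)\in I$. For a right vertex $r$, let $f_r(\omega)$ be the average of $F_v(\omega\circ\pi_e^{-1})$ over its edges $e=(v,r)$. Since $I$ contains no arc,
$$f_r(\omega)\,f_r(\omega+K+\xi)=0\qquad\text{for all }\omega\text{ and all }\xi\in\{-1,0,1\}^\Lambda .$$

Let $r$ be the right end of a random edge. The left degrees are equal, so the expected mean of $f_r$ is at least $\varepsilon$. With probability at least $\varepsilon/2$, the mean of $f_r$ is then at least $\varepsilon/2$. For such $r$, apply Lemma 10 to $f_r$ and its translate by $K$. It gives a label $\ell$ with $\mathrm{Inf}^{\le m}_\ell(f_r)\ge\tau$, which we assign to $r$. By convexity, at least a $\tau/2$ fraction of the edges $e=(v,r)$ have $\mathrm{Inf}^{\le m}_{\pi_e(\ell)}(F_v)\ge\tau/2$.

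Give each $v\in L$ a uniformly random label among those whose degree-$m$ influence on $F_v$ is at least $\tau/2$. There are at most $2m/\tau$ such labels. Label all remaining vertices arbitrarily. The expected satisfied fraction is at least
$$\frac\varepsilon2\cdot\frac\tau2\cdot\frac{\tau}{2m}>\zeta,$$
a contradiction. ∎

**Theorem 4** *Assume the UGC. For every fixed $S$ and every constant $1\le\rho<N(S)$, it is NP-hard to approximate $\mathrm{IP}(G)$ within a factor $\rho$, even on plain instances.*

**Proof:** Put $n=Nh$ and $k=h+N-1$, with $h$ large enough that $n/k>\rho$. Take $\Gamma$ from Lemma 11, for an $\varepsilon$ chosen below.

Define a pattern $H$ on the pairs $(a,\gamma)$, where $a$ is a node of $H_h$ and $\gamma$ is a node of $\Gamma$. The pair inherits the profile of $a$. There is an edge $(a,\gamma)\to(a',\gamma')$ when $a<a'$ and $\gamma\to\gamma'$ is an arc.

A straight path of $H$ projects to a straight path of $H_h$. By Lemma 8, its projection to $\Gamma$ is a walk of at most $k-1$ arcs. In case (i), the set $\{1,\dots,n\}\times A$ is therefore admissible, and
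$$\alpha(H)\ge(1-\varepsilon)\,\frac nk\,|\Gamma| .$$

In case (ii), take any admissible set, and let $A_a$ consist of the nodes $\gamma$ for which it contains $(a,\gamma)$. For $a<a'$, no arc leads from $A_a$ to $A_{a'}$, because single edges are straight. Hence $|A_a\cap A_{a'}|<\varepsilon|\Gamma|$, and
$$\sum_a|A_a|\le|\Gamma|+\sum_{a<a'}|A_a\cap A_{a'}|\le(1+n^2\varepsilon)|\Gamma| .$$

Apply Lemma 7 with $M=\lceil B/\varepsilon\rceil$. The resulting bounds on $\mathrm{IP}(G_M(H))$ in the two cases differ by a factor of at least
$$\frac nk\cdot\frac{1-\varepsilon}{1+n^2\varepsilon+\varepsilon}.$$
This exceeds $\rho$ when $\varepsilon$ is small enough. ∎

### 5.2 Designs of a Given Size

Let $t$ be the dimension of $X$ in $\mathbb R^p$. It equals the tropical rank of $S$ [18]. Multiplying $S$ by a positive integer $\lambda$ replaces $X$ by $\lambda X$ and leaves $t$ unchanged.

**Lemma 12** *The number $t$ is the largest number of distinct fractional parts among the coordinates of a point of $X$. If the coordinates of $x\in X$ are grouped by fractional part, the groups can be shifted independently by small amounts without leaving $X$.*

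**Proof:** Small shifts preserve the cyclic order of the fractional parts, so they are realized by a function $g$ as in Lemma 1(c). A point with $r$ groups thus shows that $t\ge r$. Conversely, the points with at most $r$ groups lie in countably many affine spaces of dimension at most $r$. ∎

**Theorem 5** *Let $S$ have tropical rank $t$, and let $n$ count the nodes of positive weight.*

*(a) For every positive integer $\lambda$, each instance for $\lambda S$ satisfies $\mathrm{LP}\le(1+t^{p/t}n^{1-1/t})\,\mathrm{IP}$.*

*(b) For every $h\ge1$ and all sufficiently large integers $\lambda$, some instance for $\lambda S$ has $n=h^t$, $\mathrm{IP}=1$ and $\mathrm{LP}\ge n^{1-1/t}$.*

**Proof:** (a) Take an optimal real budget and the notation of Section 3, for the matrix $\lambda S$. Choose a map $\kappa:\{1,\dots,p\}\to\{1,\dots,t\}$ and numbers $\theta_1,\dots,\theta_t\in[0,1)$, uniformly and independently. Use the rounding map $R(x)_i=\lfloor x_i+\theta_{\kappa(i)}\rfloor$.

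By Lemma 12, with probability at least $t^{-p}$, coordinates of $x_v$ with equal $\kappa$ have equal fractional parts. Given this, $v$ is rounded up with probability at least $f_v^t$. Thus $\sum_v w_vf_v^t\le t^p\,\mathrm{IP}$.

If $f_v>0$, integrality of the data makes it feasible to give one unit to $v$ alone, so $w_v\le\mathrm{IP}$. Hölder's inequality now gives
$$\sum_v w_vf_v\le(t^p\,\mathrm{IP})^{1/t}(n\,\mathrm{IP})^{1-1/t}.$$
The integer parts contribute at most $\mathrm{IP}$.

(b) We use a lexicographic construction of Erdős–Szekeres type. Take $x\in X$ with $t$ groups $I_1,\dots,I_t$. For large $\lambda$, Lemmas 12 and 1(c) show that
$$\lfloor\lambda x\rfloor-\sum_{r=1}^t a_rh^{t-r}\mathbf 1_{I_r}\in\lambda X\qquad\text{for every }a\in\{1,\dots,h\}^t .$$
Subtract the first coordinate to obtain the profile of node $a$. Join $a\to a'$ whenever $a$ precedes $a'$ lexicographically. Then $\alpha(H)=1$.

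If $a$ precedes $a'$ and they first differ at position $r$, the maximum in $\delta(a,a')$ is attained exactly on $I_r$. By Lemma 5(a), all edges of a straight path have the same $r$. The entry $a_r$ strictly increases along it, so it has at most $h$ nodes. Giving every node of $H$ the budget $1/h$ is therefore feasible in $G(H)$, with value $h^{t-1}$. ∎

## 6 Application

Table 2 evaluates $N(S)$ for some simple specifications. Here $\Delta\ge0$ is an integer and $I_p$ is the identity matrix, with $p\ge2$.

| Specification | $S$ | Worst-case gap |
|---|---|---|
| Separate arrival and required times | $S_{ij}=r_j-a_i$ | $1$ |
| One pair relaxed by $\Delta$ cycles | $\begin{pmatrix}0&0\\0&\Delta\end{pmatrix}$ | $\Delta+1$ |
| Each pair $(i,i)$ relaxed by one cycle | $I_p$ | $p+1$ |
| Each pair $(i,i)$ tightened by one cycle | $-I_p$ | $2^p-1$ |

Table 2: Exact Gaps for Four Specifications.

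In the second row, the profiles are $(0,a)$ for $a=0,\dots,\Delta$. For the last two rows, Lemma 1(b) shows that integer points of $X$ arise from integer $z$. Normalize $\max_jz_j=0$, and let $J=\{j:z_j=0\}$. For $I_p$, the resulting point is $\mathbf 1_J$ if $|J|=1$, and 0 otherwise. For $-I_p$, it is $-\mathbf 1_J$, and $J$ can be any nonempty set.

A *false pair* is an input-output pair whose paths have no limit at all.

**Corollary 1** *For plain designs with two inputs, two outputs and one false pair, the integrality gap is unbounded. Under the UGC, every constant approximation ratio is NP-hard.*

**Proof:** Use the constructions of Theorems 2 and 4 for the second row of Table 2, with $\Delta$ arbitrarily large. The profile $y=(0,a)$ has $y^*=(-a,0)$. For a path from profile $(0,a)$ to profile $(0,a')$, the last bracket in (5) equals 0 at $(i,j)=(1,2)$ and $a'-a$ at $(2,1)$. Its minimum, $\min\{0,a'-a\}$, is thus attained without the pair $(2,2)$.

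Deleting the limit for that pair leaves Lemma 6 unchanged. Lemma 7 is also unchanged, because every node still lies on a constrained path. ∎

## 7 Conclusion and Future Work

Integer budgets match the LP on all designs exactly when the specification splits into arrival times and required times, which is the setting of [1]. For every other integer matrix $S$, the integer problem is NP-hard and the worst-case gap is the number of lattice points in the tropical polytope of $S$. A polynomial time rounding achieves this ratio. Under the UGC, no polynomial time algorithm achieves a smaller constant ratio unless P = NP.

Theorem 5 determines the exponent of the gap in terms of the number of weighted nodes, but we have no matching hardness result in that parameter. Our examples also use long connections between many pairs of nodes. The gap for planar or shallow datapaths remains to be determined.
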